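\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{asm}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Live}{\mathcal{L}}
\newcommand{\Top}{\mathcal{T}}
\newcommand{\Good}{\mathcal{G}}

\title{From Rare Crashes to None: A Sharp Threshold for Safeguards\\
Built from a Mixing Policy and a Deterministic Simulator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constrained reinforcement learning aims at policies that crash rarely. Safe control gives policies that never crash, but it needs a safety index or an invariant set, and these are hard to obtain for black-box dynamics. We show when the first guarantee can be converted into the second, for deterministic systems with an exact simulator. Suppose that a randomized reference policy crashes $p$ times per step in the long run, is unsafe a fraction $b\le1/2$ of the time, and has a known memory bound $\kappa$ (one plus the bias span, a uniform measure of mixing). If $4p\kappa\le1-\varepsilon$, then our safeguard keeps any learning agent safe forever with probability $1-\delta$, from a set of initial states of stationary measure at least $1-b-(2+\varepsilon)p\kappa$. For fixed $\varepsilon$, step $t$ costs $O(\kappa\log((t+2)/\delta))$ expected simulator calls, whatever the dimension and the number of constraints. The constant $4$ is sharp: just above the threshold, safety can be impossible, or possible only with exponentially many calls. The cost $\kappa\log(1/\delta)$ is also optimal. We then assume only an $L^2$ relaxation time $\tau$, with $\zeta=b+p\tau$ below an absolute constant. From a stationary start, two simulator calls per step suffice, with probability $1-O(\zeta)$, to remove all violations of the reference policy itself while changing its average reward by $O(\zeta\log(1/\zeta))$.
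\end{abstract}

\section{Introduction}

Reinforcement learning (RL) has general methods for making violations of a constraint rare. Lagrangian methods and constrained policy optimization need no model and no geometric insight \cite{achiam,ray}. A small violation rate is still not a hard guarantee. A robot that crashes once in ten thousand steps will crash if it runs long enough.

Safe control obtains hard guarantees from an energy function, called a safety index or barrier function, which some admissible control can always keep low \cite{liu14,ames}. Zhao, Li and Liu \cite{issa} showed that this does not require an analytical model. Their implicit safe set algorithm (ISSA) finds safe controls by calling a deterministic simulator. The safety index, however, is still derived by hand. Their design rule covers collision avoidance in the plane, for a robot that can realize any relative acceleration and turning rate in a known range, with at most one critical obstacle at a time. They leave open how to go beyond the planar problem and how to treat many active constraints.

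This paper replaces the hand-derived index by what constrained RL provides, a randomized policy that seldom crashes. We ask three questions: 1) how rare must its crashes be before they can be eliminated; 2) how many simulator calls does this take; and 3) how much reward is lost? The answers depend on one comparison, between the mean time between crashes and the time the policy needs to forget its initial state. Our contributions are as follows.

\begin{itemize}
\item \textbf{A general design rule.} Let the reference policy have crash rate $p$ and memory $\kappa$ (Assumption~\ref{asm:memory}), and let it be unsafe at most half of the time. If $4p\kappa\le1-\varepsilon$, its mean lifetime defines a safeguard for any learning agent. From states of large mean lifetime, the agent is safe forever with probability $1-\delta$, at an expected cost of $O_\varepsilon(\kappa\log((t+2)/\delta))$ calls at step $t$ (Theorem~\ref{thm:main}). If the dynamics continue through unsafe states, we also obtain finite time convergence and a safety index in the sense of \cite{issa} (Corollary~\ref{cor:index}).
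\item \textbf{A real-time conversion that preserves reward.} Suppose only that the policy has $L^2$ relaxation time $\tau$ (Assumption~\ref{asm:gap}), that it is unsafe a fraction $b$ of the time, and that $\zeta=b+p\tau$ is small. From a stationary start, a simulator running at $1+\xi$ times real time, $0<\xi\le1$, removes all violations of this policy with probability $1-O(\zeta/\xi)$. The average reward changes by $O(\zeta\log(1/\zeta))$ (Theorem~\ref{thm:realtime}).
\item \textbf{Lower bounds.} If only $4p\kappa\le1+\varepsilon$ is known, there may be no infinite safe trajectory, and finding one that exists can take $2^{\Omega(\varepsilon\kappa)}$ calls. Below the threshold, approving a single nominal control can take $\Omega(\kappa\log(1/\delta))$ calls (Theorem~\ref{thm:lower}).
\end{itemize}

The dimension, the sampling time and the number of obstacles enter only through $p$, $b$ and the mixing bound, and the dynamics need not be continuous. In exchange, the mixing bound is prior knowledge that the safeguard does not verify, and the simulator is used for multi-step rollouts. Our assumptions therefore neither imply nor follow from those of \cite{issa}. As there, the dynamics are deterministic and the simulator is exact.

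Section~\ref{sec:problem} formulates the problem and Section~\ref{sec:related} reviews related work. Sections~\ref{sec:lifetime} and~\ref{sec:theory1} present and analyze the first safeguard, and Sections~\ref{sec:backtrack} and~\ref{sec:theory2} the second. Section~\ref{sec:lower} proves the lower bounds.

\section{Problem Formulation}\label{sec:problem}

\paragraph*{Dynamics}
The state space $\X$ and the control space $\U$ are standard Borel spaces, and
\[
x_{t+1}=f(x_t,u_t)
\]
for a measurable map $f$. One \emph{simulator call} returns $f(x,u)$ for a pair $(x,u)$ of our choice. We have no other access to $f$.

\paragraph*{Safety Specification}
The user specifies a measurable safe set $\X_S$, for which membership can be tested. Its complement $B$ may be the union of any number of obstacles or failure conditions. Safety is required at every time step.

\paragraph*{Reward and Nominal Control}
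The reward is a measurable function $r:\X\times\U\to[0,1]$. A learning agent proposes a nominal control $u^r_t$, which may depend on the whole past in any way.

\paragraph*{Reference Policy}
We can sample from a randomized policy $\pi(\cdot\mid x)$. For $x\in\X_S$, let $P(x,\cdot)$ be the law of $f(x,u)$ with $u\sim\pi(\cdot\mid x)$. For $x\in B$, the law $P(x,\cdot)$ may be any Markov kernel, such as the reset used during training. If it too is given by $f$ and $\pi$, we call the continuation \emph{physical}. We write $\Prob_x$ and $\E_x$ for the chain $P$ started at $x$.

Let $\mu$ be a stationary distribution of $P$, and write $\mu g=\int g\,d\mu$. The \emph{cost rate}, the \emph{crash rate} and the average reward of $\pi$ are
\[
b=\mu(B),\qquad p=\int_{\X_S}P(x,B)\,d\mu,\qquad J=\iint r(x,u)\,\pi(du\mid x)\,d\mu .
\]
A crash is an entry into $B$, so $p\le b$. By stationarity, $p$ also equals $\int_BP(x,\X_S)\,d\mu$.

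\paragraph*{Safeguard Synthesis}
A safeguard is a randomized algorithm that chooses $u_t$ after some simulator calls. It should keep the state in a subset of $\X_S$ for all time (\emph{forward invariance}), reach that subset from elsewhere (\emph{finite time convergence}), and accept nominal controls that lead to good states.

\begin{asm}[Bounded Memory]\label{asm:memory}
A number $\kappa\ge1$ is known such that, for every measurable $A\subseteq\X$, there is a bounded measurable $h_A$ with
\[
h_A-Ph_A=\one_A-\mu(A),\qquad \sup h_A-\inf h_A\le\kappa-1 .
\]
\end{asm}

We call $\kappa$ the \emph{memory} of $\pi$. The function $h_A$ is the bias function of average-reward RL \cite{puterman} for the reward $\one_A$. Its span measures how much the initial state can change the expected total time spent in $A$. If the laws $P^n(x,\cdot)$ are pairwise within total variation distance $1/2$, then $h_A=\sum_{t\ge0}(P^t\one_A-\mu(A))$ shows that $\kappa=2n+1$ is valid. Periodic chains are allowed as well.

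\section{Related Work}\label{sec:related}

\paragraph*{Safe Reinforcement Learning}
Methods with soft constraints \cite{achiam,ray} bound an expected cost and are the intended source of $\pi$. Safety critics filter actions by an estimated probability of failure \cite{recovery}, and mean time to failure is an established measure of stability for walking robots \cite{byl}. Our design rule uses a quantity of this kind. What we add is a condition under which it certifies safety forever. Thomas, Luo and Ma \cite{thomas} obtain safety from short rollouts by assuming that every irrecoverable state fails within a fixed number of steps. We make no such assumption, and we bound the cost of finding the safe controls.

\paragraph*{Safe Control}
Model predictive shielding \cite{bastani} and the sampling-based filter of Park, Sung and Ahn \cite{park} keep a plan that ends in a known invariant set. We borrow the stored plan but have no such set. Sim2CBF \cite{sim2cbf} uses forward simulation without a terminal set, and its safety statement covers the rollout horizon. The black-box filters of Oh et al.\ \cite{oh} are recursively feasible once suitable value functions are given. Sampling-based approximation of reachable sets suffers from the curse of dimensionality \cite{limits}, while the sampled certificates of Wu et al.\ \cite{wu} give probabilistic guarantees over a finite horizon. The idea of replacing invariance by recurrence is due to Mallada and coauthors \cite{shen,rcbf}. Here recurrence is derived from two statistics of a policy, with no verification over the state space.

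\paragraph*{Randomized Search}
Turning rare bad events into none is the theme of the algorithmic local lemma \cite{moser}, which assumes independent variables and a sparse dependency graph. A crash can depend on the whole past, and we know only its average frequency. Expander pruning \cite{pruning} shows that a large core survives the deletion of a small part of an expander, but it works on an explicit graph. Go-with-the-winners \cite{aldous} and value-guided backtracking \cite{rohatgi} treat a finite horizon, under an imbalance bound and with an approximate value function, respectively. Depth-first search of a supercritical random tree goes back at least to Karp and Pearl \cite{karp}, and conditioning such a tree on survival is classical \cite{lyons}. In our tree the offspring law depends on the state, and the main work is to show that the search does not drift toward atypical states.

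\section{Lifetime Safeguard for Policies with Bounded Memory}\label{sec:lifetime}

\subsection{Design Rule}

Fix $\varepsilon\in(0,1)$ and let $T=\min\{t\ge0:x_t\in B\}$ be the failure time of the chain $P$. Define a horizon, a threshold and the truncated mean lifetime by
\[
H=\lceil15\kappa/\varepsilon\rceil,\qquad \lambda=(2+\varepsilon/2)\kappa,\qquad G(x)=\E_x[\min(T,H)] .
\]
Note that $H\le16\kappa/\varepsilon$ and that $G=0$ on $B$.

\medskip\noindent\textbf{Design Rule.} Choose a reference policy with
\begin{equation}\label{eq:rule}
4p\kappa\le1-\varepsilon\qquad\text{and}\qquad b\le1/2 .
\end{equation}
A state is an \emph{anchor} if $G(x)\ge2\kappa$. The \emph{robust} states are $R=\{G\ge\lambda\}$, and the \emph{fragile} states are $F=\X_S\setminus R$. The \emph{implicit safe set} $\mathcal S\subseteq\X_S$ consists of the safe states from which at most $H$ controls lead to an anchor without leaving $\X_S$. Every robust state is an anchor, and the gap between the two thresholds absorbs estimation error.

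\subsection{Understanding the Design Rule}

\paragraph{Why the constant is 4.}
A fragile state is followed by a crash within about $2\kappa$ steps on average. Fragile states therefore have measure at most about $2p\kappa$, which is less than $1/2$. A rollout from an anchor lives at least $2\kappa$ steps on average. At the stationary rate, less than half of this time would be fragile, and the starting point can add at most $\kappa$ more steps. Some time is left over, and it must be spent in robust states. So every anchor leads safely to another one.

\paragraph{Why a plan is stored.}
The set of anchors need not be controlled invariant. Consider a forced lap of $N$ steps, at whose end the policy picks a crashing branch with probability $0.9$ and a safe branch otherwise. Then $p=0.9/N$ and $\kappa=N/4+O(1)$, as computed in Section~\ref{sec:lower}, so the rule holds with $\varepsilon=0.05$ for large $N$. Every trajectory passes the end of the lap, where $G$ is about $N/9<2\kappa$. A filter that only thresholds $G$ gets stuck there.

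\paragraph{Many obstacles.}
Consider a vehicle on a flat torus of unit area. At each step it turns by a bounded angle and then advances a fixed distance $v$, so it cannot brake. Let $\pi$ steer at random and ignore the obstacles, which are hazard discs of radii $r_i$. The uniform distribution is stationary, and $p\le2v\sum_ir_i$. If this obstacle-free motion has memory $\kappa$, the rule holds whenever $\sum_ir_i\le(1-\varepsilon)/(8v\kappa)$ and the discs cover at most half of the area. Their number and arrangement do not matter.

\subsection{The Algorithm}

Fix $\delta\in(0,1)$. The procedure $\textsc{Test}(x)$ draws fresh rollouts of $\pi$ from $x$, each stopped at time $\min(T,H)$. It \emph{passes} if their mean length is at least $(2+\varepsilon/4)\kappa$. The $i$-th test made during step $t\ge0$ uses
\[
n_{t,i}=\Big\lceil 2048\,\varepsilon^{-4}\log\frac{4(t+1)^2i^2}{\delta}\Big\rceil
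\]
rollouts, which can run in parallel. Algorithm~\ref{alg:lifetime} starts in recovery mode with an empty plan.

\begin{algorithm}[ht]
\caption{Lifetime Safeguard, step $t$}\label{alg:lifetime}
\begin{algorithmic}[1]
\If{in recovery mode}
  \If{$\textsc{Test}(x_t)$ passes} leave recovery mode permanently
  \Else{} \Return $u_t\sim\pi(\cdot\mid x_t)$
  \EndIf
\EndIf
\If{$\textsc{Test}(f(x_t,u^r_t))$ passes}
  \State empty the plan and \Return $u^r_t$
\EndIf
\While{the plan is empty}\Comment{each repetition is a \emph{trial}}
  \State draw $j$ uniformly from $\{1,\dots,H\}$ and simulate $\pi$ from $x_t$ for $j$ steps
  \If{the rollout stays in $\X_S$ and its last state passes \textsc{Test}}
     \State store its $j$ controls as the plan
  \EndIf
\EndWhile
\State remove the first control from the plan and \Return it
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results for the Lifetime Safeguard}\label{sec:theory1}

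\begin{theorem}[Forward Invariance and Finite Time Convergence]\label{thm:main}
Suppose that Assumption~\ref{asm:memory} and the design rule \eqref{eq:rule} hold. Then
\[
\mu(R)\ge1-b-(2+\varepsilon)p\kappa\ge\varepsilon/4 .
\]
Run Algorithm~\ref{alg:lifetime} from any state with any learning agent, and let $t_0\le\infty$ be the step at which recovery mode ends. There is an event $\Good$ of probability at least $1-\delta$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item On $\Good$, we have $x_t\in\mathcal S\subseteq\X_S$ for all $t\ge t_0$, and $t_0=0$ if $x_0\in R$.
\item On $\Good$, we have $u_t=u^r_t$ whenever $t\ge t_0$ and $f(x_t,u^r_t)\in R$.
\item If the continuation is physical, then $\E[t_0\one_{\Good}]\le4\kappa/\varepsilon$.
\item The number $q_t$ of simulator calls at step $t$ satisfies
\[
\E[q_t\one_{\Good}]=O\Big(\varepsilon^{-7}\kappa\log\frac{2(t+1)}{\varepsilon\delta}\Big),
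\]
with an absolute implied constant.
\end{enumerate}
\end{theorem}

We first show that a random trial from an anchor reaches a robust state with probability bounded below. We then prove the theorem and derive a one-step safety index.

\subsection{Feasibility of the Design Rule}

\begin{proposition}[Safe Return]\label{prop:return}
Under the hypotheses of Theorem~\ref{thm:main}, every anchor $x$ satisfies
\[
\frac1H\sum_{j=1}^H\Prob_x(j<T,\ x_j\in R)\ge\frac{\varepsilon^2}{32}.
\]
\end{proposition}

\subsubsection{Preliminary Results}

The first lemma is in the spirit of Kac's recurrence formula \cite{kac}. The second is the usual martingale consequence of the Poisson equation.

\begin{lemma}[Fragile States Are Rare]\label{lem:fragile}
Under \eqref{eq:rule}, $\mu(F)\le(2+\varepsilon)p\kappa\le1/2-\varepsilon/4$.
\end{lemma}

\begin{proof}
For $x\in\X_S$, the Markov property and Markov's inequality give
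\[
PG(x)=\E_x[\min(T-1,H)]=G(x)-1+\Prob_x(T>H)\le G(x)-1+G(x)/H .
\]
Put $\psi=\min(G,\lambda)$. On $F$ we have $P\psi\le PG\le\psi-(1-\lambda/H)$. On $R$ we have $P\psi\le\lambda=\psi$. On $B$ we have $\psi=0$ and $P\psi\le\lambda P(\cdot,\X_S)$. Integrating against the stationary distribution,
\[
0=\mu(P\psi-\psi)\le-(1-\lambda/H)\mu(F)+\lambda p .
\]
Now $\lambda/H\le\varepsilon/6$ and $(2+\varepsilon)(1-\varepsilon/6)\ge2+\varepsilon/2$. Hence
\[
\mu(F)\le(2+\varepsilon)p\kappa\le\frac{(2+\varepsilon)(1-\varepsilon)}4\le\frac12-\frac\varepsilon4 .\qedhere
\]
\end{proof}

\begin{lemma}[Occupation up to a Stopping Time]\label{lem:occupation}
Under Assumption~\ref{asm:memory}, for every state $x$, measurable set $A$ and bounded stopping time $\theta$,
\[
\Big|\E_x\sum_{t=1}^{\theta}\one_A(x_t)-\mu(A)\,\E_x\theta\Big|\le\kappa-1 .
\]
\end{lemma}

\begin{proof}
With $h=h_A$,
\[
\sum_{t=1}^\theta\big(\one_A(x_t)-\mu(A)\big)=\sum_{t=1}^\theta\big(h(x_t)-Ph(x_{t-1})\big)+Ph(x_0)-Ph(x_\theta).
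\]
The sum on the right is a stopped martingale and has mean zero. The last difference is at most the span of $h$ in absolute value.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:return}}

\begin{proof}
Take $\theta=\min(T,H)$, so that $\E_x\theta=G(x)\ge2\kappa$. At most one of $x_1,\dots,x_\theta$ lies in $B$, and the others lie in $F$ or $R$. Lemma~\ref{lem:occupation} for $A=F$ and Lemma~\ref{lem:fragile} give
\[
\E_x\sum_{t=1}^\theta\one_R(x_t)\ge G(x)-1-\big(\mu(F)G(x)+\kappa-1\big)\ge\Big(\frac12+\frac\varepsilon4\Big)2\kappa-\kappa=\frac{\varepsilon\kappa}2 .
\]
The left side equals $\sum_{j=1}^H\Prob_x(j<T,\ x_j\in R)$. Divide by $H\le16\kappa/\varepsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The bound on $\mu(R)=1-b-\mu(F)$ follows from Lemma~\ref{lem:fragile}.

Say that a test \emph{errs} if it passes at a state that is not an anchor, or fails at a robust state. In either case an average of $n_{t,i}$ independent variables in $[0,H]$ deviates from its mean by at least $\varepsilon\kappa/4$, in a direction fixed by the state. By Hoeffding's inequality, the probability of this given the past is at most
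\[
\exp\Big(-\frac{2n_{t,i}(\varepsilon\kappa/4)^2}{H^2}\Big)\le\exp\Big(-\frac{n_{t,i}\varepsilon^4}{2048}\Big)\le\frac{\delta}{4(t+1)^2i^2}.
\]
These bounds sum to less than $\delta$.

From time $t_0$ on, and as long as no test has erred, the following invariant holds: \emph{$x_t$ is safe, and the plan has at most $H$ controls and leads from $x_t$ to an anchor within $\X_S$.} For an empty plan this says that $x_t$ is an anchor, which is true at $t_0$. Accepting a nominal control moves to an anchor and empties the plan. A successful trial stores a plan of the required kind. Executing the first control of such a plan preserves the invariant, because the dynamics are deterministic and the simulator is exact.

Trials are made only when the plan is empty, and so they start from an anchor. By Proposition~\ref{prop:return} and the bound on test errors, each succeeds with conditional probability at least $s=\varepsilon^2/64$. The loop therefore ends almost surely. Let $\Good$ be the event that no test errs and every loop ends. Then $\Prob(\Good)\ge1-\delta$, and (i) and (ii) follow.

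For (iii), the real trajectory up to time $t_0$ is an initial segment of the chain $P$. Let $\theta_R$ be the first time this chain is in $R$. On $\Good$ we have $t_0\le\theta_R$. Lemma~\ref{lem:occupation} with $A=R$ and $\theta=\min(\theta_R,n)$ gives $\mu(R)\,\E_x\theta\le\kappa$. Letting $n\to\infty$,
\begin{equation}\label{eq:hit}
\E_x\theta_R\le4\kappa/\varepsilon\qquad\text{for every }x .
\end{equation}

For (iv), condition on a past in which step $t$ is reached without error. The step makes at most one call and two tests before the loop. Its $k$-th trial occurs with probability at most $(1-s)^{k-1}$ on the event that $x_t$ is an anchor, and costs at most $H(1+n_{t,k+2})$ calls. Hence
\[
\E[q_t\one_\Good]\le1+2Hn_{t,2}+H\sum_{k\ge1}(1-s)^{k-1}(1+n_{t,k+2}).
\]
By concavity, $\sum_k s(1-s)^{k-1}\log(k+2)\le\log(2+1/s)$. This gives (iv).
\end{proof}

\subsection{A One-Step Safety Index}

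The design rules in \cite{issa} serve to make the set $\{u:\phi(f(x,u))\le\max\{\phi(x)-\eta,0\}\}$ nonempty at every state. Our rule gives an index with the same property. Let $V$ be the number of times before $\theta_R$ at which the chain is in $B$, and put
\[
\omega=\varepsilon^2/100,\qquad W(x)=\E_x\big[e^{-\theta_R/H}\omega^V\big],\qquad\phi(x)=\log\frac{\omega}{W(x)} .
\]

\begin{corollary}\label{cor:index}
Assume the hypotheses of Theorem~\ref{thm:main} and a physical continuation. Then $\phi$ is finite, $R\subseteq\{\phi\le0\}\subseteq\X_S$, and every $x\in\X$ has a control $u$ with
\[
\phi(f(x,u))\le\max\{\phi(x)-1/H,\,0\}.
\]
\end{corollary}

\begin{proof}
By \eqref{eq:hit}, $W>0$. Also $W=1$ on $R$ and $W<\omega$ on $B$, which gives the inclusions. At every $x$, some control satisfies $W(f(x,u))\ge PW(x)$. If $x\notin R$, the Markov property gives $PW(x)\ge e^{1/H}W(x)$. If $x\in R$, Proposition~\ref{prop:return} shows that the chain returns safely to $R$ within $H$ steps with probability at least $\varepsilon^2/32$. Hence $PW(x)\ge\varepsilon^2/(32e)>\omega$.
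\end{proof}

\section{Backtracking Safeguard for Policies with a Spectral Gap}\label{sec:backtrack}

Algorithm~\ref{alg:lifetime} handles an arbitrary agent, so it needs mixing from every state and many calls per step. At deployment the task is narrower: we want to run $\pi$ itself, without its crashes. A weaker assumption and a much smaller budget then suffice.

\subsection{Assumption}

From now on $\|\cdot\|$ and $\|\cdot\|_1$ are the norms of $L^2(\mu)$ and $L^1(\mu)$.

\begin{asm}[Relaxation Time]\label{asm:gap}
A number $\tau\ge1$ is known such that $\|g-\mu g\|\le\tau\|g-Pg\|$ for all $g\in L^2(\mu)$.
\end{asm}

This says that the spectral gap of $P$, in Chatterjee's definition for nonreversible chains \cite{chatterjee}, is at least $1/\tau$.

Assumption~\ref{asm:memory} implies Assumption~\ref{asm:gap} with $\tau=16\kappa$. Indeed, let $n=\lceil16\kappa\rceil$ and $\bar P=n^{-1}\sum_{t<n}P^t$. Then $|\bar P\one_A-\mu(A)|\le1/16$ for all $A$. So $\bar P-\mu$ has norm at most $1/8$ on $L^\infty$ and at most $2$ on $L^1$, and by interpolation at most $1/2$ on $L^2$. Therefore $\|g-\mu g\|\le2\|g-\bar Pg\|\le(n-1)\|g-Pg\|$.

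Assumption~\ref{asm:gap} also covers systems that do not mix uniformly. Take a stable linear closed loop with matrix $M$, Gaussian exploration and stationary covariance $\Sigma\succ0$. The maximal correlation of jointly Gaussian vectors is attained by linear functions \cite{kolmogorov}. So if $\Sigma^{-1/2}M^n\Sigma^{1/2}$ has operator norm at most $1/2$, then $\tau=2n$ is valid in any dimension.

\subsection{The Algorithm}

Let $\ell=\lceil40\tau\rceil$. A \emph{block} from $x$ is a run of the closed loop whose length is drawn uniformly from $\{\ell+1,\dots,2\ell\}$. It is \emph{safe} if all its states, including $x$, lie in $\X_S$. Algorithm~\ref{alg:back} searches depth first and makes two attempts at each node. The robot follows the current search path, while the simulator runs at $1+\xi$ times real time.

\begin{algorithm}[ht]
\caption{Backtracking Safeguard}\label{alg:back}
\begin{algorithmic}[1]
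\Procedure{Extend}{$x$}
\For{$i=1,2$}
  \State simulate a fresh block from $x$, stopping at its first unsafe state
  \State meanwhile, append each control to the path as soon as its successor is found safe
  \If{the block is safe} \Call{Extend}{its last state} \EndIf
  \State delete the controls of this block from the path
\EndFor
\EndProcedure
\For{$t=0,1,2,\dots$}
  \State start or resume \Call{Extend}{$x_0$}, until it ends or has made $\lfloor(1+\xi)(t+1)\rfloor$ calls in total
  \If{the path begins with $u_0,\dots,u_{t-1}$ and has a next control} apply that control
  \Else{} \textbf{stall}
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The algorithm never applies a control with an unsafe successor. It can fail only by stalling.

\section{Theoretical Results for the Backtracking Safeguard}\label{sec:theory2}

\begin{theorem}[Safety and Reward in Real Time]\label{thm:realtime}
There are absolute constants $c_0,C>0$ such that the following holds. Suppose that Assumption~\ref{asm:gap} holds and that $\zeta=b+p\tau$ lies in $(0,c_0]$. Let $\xi\in(0,1]$ and $x_0\sim\mu$. With probability at least $1-C\zeta/\xi$, Algorithm~\ref{alg:back} never stalls, $x_t\in\X_S$ for all $t\ge0$, and
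\[
\Big|\lim_{n\to\infty}\frac1n\sum_{t<n}r(x_t,u_t)-J\Big|\le C\zeta\log\frac1\zeta .
\]
\end{theorem}

We show first that dead ends are rare and small under $\mu$. The search changes the distribution of states, and over an infinite horizon this change could accumulate. The second proposition shows that it does not.

\subsection{Preliminary Results}

Let $Q=\ell^{-1}\sum_{j=\ell+1}^{2\ell}P^j$ be the kernel of one block. Since $(I-P)Q=(P^{\ell+1}-P^{2\ell+1})/\ell$, Assumption~\ref{asm:gap} gives $\|Qg\|\le\|g\|/20$ whenever $\mu g=0$. The same holds for the adjoint $Q^*$, which is also a Markov operator preserving $\mu$. Splitting off the mean, we get for $g\ge0$ and any measurable $A$
\begin{equation}\label{eq:Q}
\|\one_AQg\|,\ \|\one_AQ^*g\|\ \le\ \sqrt{\mu(A)}\,\mu g+\|g\|/20 .
\end{equation}
Let $K\le Q$ be the part of $Q$ carried by safe blocks, and let $c=1-K1$ be the probability that a block is unsafe. A union bound gives
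\[
\mu c\le\beta:=b+2\ell p,\qquad\text{where }\zeta\le\beta\le82\zeta .
\]
We take $c_0$ so small that $\beta\le1/100$, and will reduce it once more below. All implied constants are absolute.

Imagine that both blocks at every node are drawn in advance, and that the end of each safe block is a new node. \textsc{Extend} explores this random tree. A block \emph{fails} if it is unsafe or if the tree below it is finite. Its \emph{size} is then the number of blocks in that tree, counting the block itself. For a block from $x$, let $a(x)$ be its probability of failing and let $w(x)=\E[\text{size}\cdot\one_{\text{fails}}]$. The tree at a node with state $x$ is finite with probability $a(x)^2$, so
\begin{equation}\label{eq:a}
a=c+K(a^2),\qquad\text{that is,}\qquad K(1-a^2)=1-a .
\end{equation}

\subsection{Dead Ends}

\begin{proposition}[Dead Ends Are Rare and Small]\label{prop:dead}
We have $\|a\|\le2\sqrt\beta$, $\mu a\le5\beta$, $\|w\|\le4\sqrt\beta$ and $\mu w\le21\beta$.
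\end{proposition}

\begin{proof}
Define $a_k$ and $w_k$ like $a$ and $w$, for the event that the block does not begin a chain of $k+1$ safe blocks. By K\H{o}nig's lemma, $a_k\uparrow a$ and $w_k\uparrow w$. The two blocks at a node are independent, so $a_0=w_0=c$ and
\[
a_{k+1}=c+K(a_k^2),\qquad w_{k+1}=a_{k+1}+K(2a_kw_k).
\]
Since $0\le c\le1$, we have $\|c\|\le\sqrt\beta$. If $\|a_k\|\le2\sqrt\beta$, then \eqref{eq:Q} and $a_k^2\le a_k$ give
\[
\|a_{k+1}\|\le\sqrt\beta+\|a_k\|^2+\|a_k\|/20\le2\sqrt\beta .
\]
Thus $\|a\|\le2\sqrt\beta$, and $\mu a\le\beta+\|a\|^2\le5\beta$. In the same way,
\[
\|w_{k+1}\|\le\|a\|+\big(2\|a\|+1/10\big)\|w_k\|\le2\sqrt\beta+\|w_k\|/2 .
\]
Thus $\|w\|\le4\sqrt\beta$, and $\mu w\le\mu a+2\|a\|\|w\|\le21\beta$.
\end{proof}

\subsection{The Distribution of the Surviving Path}

Suppose the tree is infinite. Starting at the root, always follow the first block that does not fail. These blocks form the \emph{spine}. Let $Y_0,Y_1,\dots$ be the states at its nodes. Let $Z_k$ be the size of the first block at $Y_{k-1}$ if that block fails, and $0$ otherwise.

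Let $\Pi_x$ be the law of a block from $x$. The probability that the tree at $x$ is infinite and its first spine block lies in $d\gamma$ is
\begin{equation}\label{eq:spine}
(1+a(x))\,\one_{\gamma\text{ safe}}\,\big(1-a(y)^2\big)\,\Pi_x(d\gamma),\qquad y=\text{last state of }\gamma .
\end{equation}
Here the terms $1$ and $a(x)$ correspond to the first and second attempts. Given this block and $Z_1$, the tree at $y$ is conditioned only on being infinite. So $(Y_k)$ is a Markov chain on $\Live=\{a<1\}$. By \eqref{eq:spine}, if $Y_0$ has density $(1-a^2)g$ with respect to $\mu$, then $Y_1$ has density $(1-a^2)\Top g$, where
\[
\Top g=\one_\Live\,K^*\big((1+a)g\big).
\]
Call $g\in L^2(\mu)$ \emph{normalized} if $g\ge0$, $g=0$ off $\Live$, and $\mu((1-a^2)g)=1$. By \eqref{eq:a}, $\Top$ preserves this class.

\begin{proposition}[The Spine Stays Close to $\mu$]\label{prop:spine}
The operator $\Top$ has a normalized fixed point $g$. Every such fixed point satisfies
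\[
\|g-1\|=O(\sqrt\beta),\qquad\|g-1\|_1=O(\beta\log(1/\beta)),
\]
and $\nu=(1-a^2)g\,\mu$ is an ergodic stationary distribution of $(Y_k)$.
\end{proposition}

\begin{proof}
\emph{Existence.} For normalized $g$, we have $\mu((1+a)g)=1+\mu((a+a^2)g)\le1+4\sqrt\beta\,\|g\|$. By \eqref{eq:Q},
\[
\|\Top g\|\le1+\big(4\sqrt\beta+1/10\big)\|g\|\le1+\|g\|/2 .
\]
The normalized functions of norm at most $2$ thus form a convex, weakly compact set that $\Top$ maps into itself. It contains $g_0=\one_\Live/(1-\|a\|^2)$. Any weak limit point of $n^{-1}\sum_{k<n}\Top^kg_0$ is a fixed point.

\emph{Large values.} Let $g$ be any normalized fixed point. Then $\|g\|\le2$, and $\mu g=1+\mu(a^2g)\le1.4$. Put $A=\{g>14\}$ and $\tilde g=(g-14)_+$. Then $\mu(A)\le1/10$ and $\mu\tilde g\le\sqrt{\mu(A)}\,\|\tilde g\|$. Since $(1+a)g\le14+14a+2\tilde g$ and $g\le Q^*((1+a)g)$,
\[
\tilde g\le\one_AQ^*(14a+2\tilde g).
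\]
We bound the first term by contractivity and the second by \eqref{eq:Q}:
\[
\|\tilde g\|\le14\|a\|+2\big(\mu(A)+1/20\big)\|\tilde g\|\le14\|a\|+0.3\|\tilde g\| .
\]
So $\|\tilde g\|\le40\sqrt\beta$. With $g\le14+\tilde g$ and Proposition~\ref{prop:dead}, this gives
\begin{equation}\label{eq:ag}
\|ag\|=O(\sqrt\beta),\qquad\mu(ag)\le14\mu a+\|a\|\|\tilde g\|=O(\beta).
\end{equation}

\emph{Distance from $1$.} Let $D\le Q$ be the kernel of the blocks that are unsafe or end outside $\Live$. Then $D^*=Q^*-\one_\Live K^*$, and $D1\le a$ by \eqref{eq:a}. The function $D^*1$ takes values in $[0,1]$ and has mean at most $5\beta$, so $\|D^*1\|\le\sqrt{5\beta}$. The fixed point equation says that
\[
\Delta:=g-Q^*g=Q^*(ag)-D^*\big((1+a)g\big).
\]
By \eqref{eq:ag},
\[
\|\Delta\|\le\|ag\|+28\|D^*1\|+2\|\tilde g\|=O(\sqrt\beta),\qquad\|\Delta\|_1\le3\mu(ag)=O(\beta).
\]
Since $\mu\Delta=0$, we have $g-\mu g=\sum_{j\ge0}(Q^*)^j\Delta$. The $j$-th term has $L^2$ norm at most $20^{-j}\|\Delta\|$, and $L^1$ norm at most $\min\{\|\Delta\|_1,20^{-j}\|\Delta\|\}$. Summing and using $0\le\mu g-1\le\mu(ag)$ gives both bounds.

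\emph{Ergodicity.} If $\nu$ were not ergodic, it could be split into two stationary distributions by conditioning on an invariant set and on its complement. These would give normalized fixed points $g_1,g_2$ with $g_1g_2=0$. Then $\|g_1-1\|^2+\|g_2-1\|^2\ge1$, which contradicts the bound just proved if $c_0$ is small enough.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:realtime}}

\begin{proof}
First let $Y_0\sim\nu$, and condition the tree at $Y_0$ on being infinite. The pairs formed by the $k$-th spine block and $Z_k$ are a stationary Markov chain whose transitions depend only on $Y_k$. This chain is therefore ergodic too.

\emph{Timing.} Propositions~\ref{prop:dead} and~\ref{prop:spine} give
\[
\E_\nu Z_1=\mu\big(g\,w\,(1-a)\big)\le\mu w+\|g-1\|\|w\|=O(\beta).
\]
Consider the event
\begin{equation}\label{eq:schedule}
Z_1+\dots+Z_k\le\xi(k-1)/2\qquad\text{for all }k\ge1 .
\end{equation}
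If it fails at $k$, then $Z_1+\dots+Z_k>\xi k/4$; for $k=1$ this holds because $Z_1$ is an integer. The maximal ergodic inequality \cite{durrett} states that a stationary nonnegative sequence satisfies $\Prob(\sup_k(Z_1+\dots+Z_k)/k>\alpha)\le\E Z_1/\alpha$. So \eqref{eq:schedule} fails with probability $O(\beta/\xi)$.

Suppose \eqref{eq:schedule} holds, and let the spine control with index $t$ belong to block $k$. Then $t+1>(k-1)\ell$. A block costs at most $2\ell$ calls, so this control is appended to the path after at most
\[
t+1+2\ell(Z_1+\dots+Z_k)\le(1+\xi)(t+1)
\]
calls. It is never deleted, because the search never returns from an infinite tree. Hence the robot follows the spine, never stalls and stays in $\X_S$.

\emph{Reward.} For a block $\gamma$, let $\Phi(\gamma)$ be the sum of $r-J$ over its steps. Then $|\Phi|\le2\ell$, and $\Phi$ has mean zero under $\Pi=\int\Pi_x\,d\mu$. By \eqref{eq:spine}, the stationary spine block has density
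\[
g(x)(1+a(x))\one_{\gamma\text{ safe}}(1-a(y)^2)
\]
with respect to $\Pi$, where $x$ and $y$ are its endpoints. Both endpoints have law $\mu$ under $\Pi$. The total variation distance between the two block laws is the mean of the positive part of one minus this density. It is therefore at most
\[
d:=\|g-1\|_1+\mu c+\|a\|^2=O(\beta\log(1/\beta)).
\]
Thus $|\E_\nu\Phi|\le4\ell d$. Block lengths lie between $\ell$ and $2\ell$, so by Birkhoff's theorem the average reward along the spine converges almost surely to a limit within $4d$ of $J$.

\emph{Starting from $\mu$.} Let $\chi(x)$ be the probability that the timing or reward conclusion fails, given an infinite tree at $x$. We have shown that $\mu((1-a^2)g\chi)=O(\beta/\xi)$. For $x_0\sim\mu$, the total probability of failure is at most
\[
\mu(a^2)+\mu\big((1-a^2)\chi\big)\le4\beta+\mu\{g<1/2\}+2\mu\big((1-a^2)g\chi\big).
\]
Since $\mu\{g<1/2\}\le4\|g-1\|^2=O(\beta)$, this is $O(\zeta/\xi)$.
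\end{proof}

\section{Lower Bounds}\label{sec:lower}

All systems in this section are finite and have a physical continuation. The safeguard may be randomized and may call the simulator at any state.

\begin{theorem}[Sharpness of the Threshold and of the Cost]\label{thm:lower}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $\varepsilon\in(0,1/2]$. There are arbitrarily large $\kappa$, an integer $m\ge\varepsilon\kappa/12$, and $2^m+1$ systems with two controls, memory $\kappa$, $b=p$ and $4p\kappa\le1+\varepsilon$, with the following properties. They share an initial state from which $T\ge2\kappa$ surely. One system has no infinite safe trajectory. Each of the others has one from that state. Yet a safeguard limited to $q$ calls in the first $4\kappa$ steps stays safe on one of these others with probability at most $(q+1)2^{-m}$.
\item Fix an integer $\kappa\ge4$, $\varepsilon\in(0,1)$ and $\delta\in(0,1/4)$. Suppose that a safeguard is safe forever with probability at least $1-\delta$, for every agent, from every robust state of every system satisfying the hypotheses of Theorem~\ref{thm:main}. Suppose also that, when no transition of such a system enters $B$, it accepts the first nominal control with probability at least $3/4$ and makes at most $\bar q$ expected calls to decide. Then
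\[
\bar q\ge\frac{\kappa-3}4\log\frac1{2\delta}.
\]
\end{enumerate}
\end{theorem}

\subsection{Preliminary Results}

\begin{lemma}[Regeneration]\label{lem:regen}
Suppose that $P(x,\cdot)=\nu_0$ for all $x$ in a set $O$. Let $\rho=1+\min\{t\ge0:x_t\in O\}$, and suppose that $\E_x\rho\le M$ for all $x$. Then
\[
h_A(x)=\E_x\sum_{t<\rho}\big(\one_A(x_t)-\mu(A)\big)
\]
solves the equation in Assumption~\ref{asm:memory} and has span at most $M$.
\end{lemma}

\begin{proof}
Outside $O$ the equation is the Markov property. On $O$ it reduces to $\nu_0h_A=0$, which is the cycle formula for the stationary distribution. The values of $h_A$ lie in $[-\mu(A)M,(1-\mu(A))M]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}[Proof of (a)]
Take an integer $N\ge24/\varepsilon$, and put $m=\lfloor\varepsilon N/16\rfloor$ and $\kappa=N/4+2m+3$. Then $N\le4\kappa\le(1+\varepsilon)N$ and $m\ge\varepsilon N/32\ge\varepsilon\kappa/12$.

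The controls are $0$ and $1$, and $\pi$ is uniform. A state has a phase in $\{0,\dots,N-1\}$, which advances cyclically at every step. The initial state is the only state of phase $0$. The $m$ controls applied at phases $N-m-2,\dots,N-3$ are recorded in the state as a word. Phase $N-1$ has two states, \emph{pass} and \emph{crash}, and only \emph{crash} is unsafe. From phase $N-2$ the system moves to \emph{pass} if the word equals a secret word, and to \emph{crash} otherwise. There is one system for each secret, and one that always moves to \emph{crash}. In all of them $b=p\le1/N$, so $4p\kappa\le1+\varepsilon$. From the initial state, $T\ge N-1\ge2\kappa$.

To bound the memory, take $h_A$ from Lemma~\ref{lem:regen}, with $O$ the last phase. Let $\alpha_j\in[0,1]$ be the probability that a lap is in $A$ at phase $j$. Then $\mu(A)$ is the average of the $\alpha_j$. Put $\bar h(i)=\sum_{j\ge i}(\alpha_j-\mu(A))$. For a set $I$ of phases,
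\[
\Big|\sum_{j\in I}(\alpha_j-\mu(A))\Big|\le\frac{|I|(N-|I|)}N\le\frac N4,
\]
so $\bar h$ has span at most $N/4$. At a state of phase $i\le N-m-2$ we have $h_A=\bar h(i)$. At later phases at most $m+1$ terms remain, so $|h_A-\bar h(i)|\le m+1$. The span of $h_A$ is thus at most $N/4+2m+2=\kappa-1$.

Playing the secret on every lap is safe forever. Now choose the secret uniformly. A call tests at most one word, and the first lap tests one more. So the first lap is survived with probability at most $(q+1)2^{-m}$.
\end{proof}

\begin{proof}[Proof of (b)]
Put $M=\kappa-2$ and $q=\lfloor4\bar q\rfloor$, and let $n\to\infty$ through multiples of $M$. The states are $[n]=\{1,\dots,n\}$, an initial state $x_0$, and one unsafe state $\bot$. The controls are $[n]$, and $\pi$ is uniform. Always $f(x_0,u)=f(\bot,u)=u$, and the nominal control is $u^r_0=1$. We compare two random systems.

In the \emph{harmless} system, the maps $f(z,\cdot)$ for $z\in[n]$ are independent uniform permutations of $[n]$. Its memory is at most $2$, and no transition enters $B$. By Markov's inequality, the safeguard accepts $u^r_0$ within $q$ calls with probability at least $1/2$.

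The \emph{trapped} system has disjoint layers $L_0=\{1\},L_1,\dots,L_q$, where $L_1,\dots,L_q$ are uniformly random sets of size $L=\lfloor\sqrt n\rfloor$. Outside the layers it is defined as before. At each $z\in L_j$ with $j<q$, a random set of $n/M$ controls leads to $\bot$, and the other controls lead to independent uniform elements of $L_{j+1}$. At $L_q$ all controls lead to $\bot$. Accepting $u^r_0$ therefore makes a violation certain.

Lemma~\ref{lem:regen}, with $O$ the complement of the layers, gives $\E_x\rho\le M+1$, so the memory is at most $\kappa$. From $O$, the layers are entered with probability $o(1)$ per step. Hence $b=p=o(1)$ and $G(x_0)=H-o(1)$. For large $n$, the hypotheses of Theorem~\ref{thm:main} hold and $x_0$ is robust. The safeguard must then accept with probability at most $\delta$.

Fix the random choices of the safeguard. We may assume that it repeats no call and makes none at $x_0$ or $\bot$. Call a transcript of $k\le q$ calls \emph{fresh} if every answer is a state in $[n]\setminus\{1\}$ that has not yet appeared as a queried state or an answer. In the harmless system the transcript is fresh with probability $1-o(1)$, and each fresh transcript has probability $(1+o(1))n^{-k}$.

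The calls of a fresh transcript form a forest on the states. Let $k'$ of them belong to the tree rooted at $1$. In the trapped system, with probability $(1+o(1))(L/n)^{k'}$, the states of that tree lie in the layers given by their depths and all other states of the transcript lie outside the layers. Given this, the recorded answers have probability
\[
(1+o(1))\Big(\frac{1-1/M}{L}\Big)^{k'}n^{-(k-k')} .
\]
So every fresh transcript is at least $(1-o(1))(1-1/M)^q$ times as likely in the trapped system as in the harmless one, uniformly over transcripts. Sum over the accepting transcripts, average over the safeguard's choices, and let $n\to\infty$. We get $\delta\ge\frac12(1-1/M)^q$, and so $4\bar q\ge q\ge(M-1)\log\frac1{2\delta}$.
\end{proof}

\begin{remark}[The Other Losses]
Let a hub state have one control that stays there and one, chosen rarely, that enters a forced corridor of $L$ states. The last corridor state is unsafe and leads back to the hub. By Lemma~\ref{lem:regen}, we may take $\kappa=L+2$ and $\tau=16\kappa$. No corridor state can be kept safe, and the corridor has measure $pL$, which is of order $p\kappa$ and of order $\zeta$. If reward is paid only in the corridor, every safe trajectory loses $J=pL$. So the excluded measure in Theorem~\ref{thm:main} and, for fixed $\xi$, the failure probability in Theorem~\ref{thm:realtime} have the right order. The reward loss is optimal up to the logarithm.
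\end{remark}

\section{Conclusion and Future Work}

For a deterministic system with an exact simulator, a mixing policy that crashes rarely can take the place of a hand-designed safety index. With bounded memory and a cost rate of at most one half, it suffices that the mean time between crashes exceed four times the memory, and the factor four cannot be lowered. With only a spectral gap and a sufficiently small $b+p\tau$, the policy's own crashes can be removed in real time, from most stationary initial states and with little change in reward.

Three questions remain. First, our safeguards choose among simulated futures, so the proofs do not cover process noise or simulator error. Second, we have not determined the sharp threshold under Assumption~\ref{asm:gap}. Third, the crash rate is summed over all constraints. For large systems of weakly interacting parts, one would like a condition on each constraint separately.

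\end{document}
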